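# Minimax Time to Equilibrium in Continuous-time Finite-state Mean Field Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuum of players who act in continuous time, move on a finite set of individual states, and collect long-run average rewards that depend on the population. Pedroso, Agazzi, Heemels and Salazar introduced an evolutionary model of these games in which players revise their policies myopically. We ask how long equilibration takes, and whether any other form of learning is faster. Consider potential games with Lipschitz constant $L$, initial potential deficit $\Delta\le L$, mixing time $\tau$, and stationary initial states. For small $\epsilon$, we prove that the minimax time spent outside $\epsilon$-equilibrium is $\Theta(\tau L\Delta/\epsilon^2)$, with absolute constants. A memoryless pairwise comparison protocol with gain of order $1/(L\tau)$ attains this time. The lower bound covers every rule that discovers the rewards through play, including a central planner with unlimited memory. It is a worst-case bound, proved in congestion games with non-monotone resource rewards, logarithmically many states, and polynomially many classes. For concave potentials, the order is $\tau\sqrt{L/\epsilon}$, up to factors polylogarithmic in $L/\epsilon$ and in the number of policies.

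**Index Terms:** Stochastic dynamic games, Evolutionary game theory, Mean field games, Congestion games, Fundamental limits

## I. Introduction

Large populations of self-interested agents share roads, radio channels, power grids and markets. Predictions about these systems usually come from an equilibrium, and they are useful only if the population reaches it in reasonable time. Agents often carry an individual state, such as a battery level, a token balance, or a plant under construction. A change of plan then takes time to affect anyone else.

We study this effect in the model of [1]. Each player acts when a Poisson clock rings, and the action triggers a random transition of the player's state. A *policy* maps states to actions. Players occasionally change policy according to a *revision protocol*. For the excess payoff and pairwise comparison protocols, the rest points of the resulting dynamics are the *mixed stationary Nash equilibria* (MSNE) [1].

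**Example 1** (Time to build, after [4]). A firm has states $0,1,\dots,k$. In state $0$ it either *waits*, and stays there, or *builds*, and moves to state $1$. From a state $1\le s<k$ it moves to $s+1$. In state $k$ its plant operates: the firm returns to $0$ with probability $1/k$, and otherwise stays. The market feels a decision to build only $k$ transitions later. △

In a static game, the speed of evolution is a matter of units, since multiplying all revision rates by a constant only rescales time. A dynamic game has a second clock that the players do not control. It therefore makes sense to compare myopic evolution with the best conceivable way of learning.

> How much faster than myopic evolution could a population reach equilibrium if it had perfect memory, perfect coordination, and full knowledge of its state dynamics? In the worst case over potential games, and against a suitably tuned protocol, we show that it gains at most a constant factor.

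### A. State-of-the-art

Table I summarizes the related work. Convergence of evolutionary dynamics in static potential games is classical [3]. For dynamic games, [1] characterizes rest points and [2] gives conditions for their stability. We take from [2] the idea of making revisions slow relative to the state dynamics. Particular real-time adjustment processes for mean field games are analyzed in [5]–[7]. To our knowledge, no lower bound on equilibration time that is valid for all learning rules is known in this setting.

**Table I.** Results on learning related to this paper.

| | Setting | Rules covered | Type of result |
|---|---|---|---|
| [3] | Static games | Classes of protocols | Convergence |
| [1], [2] | Individual states | Classes of protocols | Rest points, stability |
| [5]–[7] | Individual states | One process each | Conditional or approximate convergence |
| [9], [10] | Static games | All uncoupled rules | Communication lower bounds |
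| [13] | Routing, stale information | Smooth rerouting | Upper bound on time |
| [14], [18], [19] | Discrete oracle queries | Classes of algorithms | Query or round bounds |
| This paper | Individual states | All learning rules | Matching bounds on time |

For static games, there are negative results for all uncoupled dynamics [8]–[10] and for particular families of rules [11], [12]. The closest precedent for our upper bound is due to Fischer and Vöcking [13]. They show that rerouting with stale information converges when its gain is small relative to the latency slope and the update period.

Our lower bound uses ideas from optimization. Chain functions that reveal one direction at a time appear in [17], and in the $L\Delta/\epsilon^2$ query bound of Carmon, Duchi, Hinder and Sidford [14]. Hiding directions by randomization and flat regions goes back to [15], [16]. Lower bounds for delayed oracles are given in [18], [19].

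These results do not apply directly to a population, for three reasons. First, a population observes rewards continuously, so there are no queries to count. Second, a finite Markov chain has no true delay, because every decision has a small effect at once. Third, the hard instance must be a congestion game whose simplex constraints create no spurious equilibria.

### B. Statement of Contributions

The results concern the mean field model. The lower bounds are worst-case statements, and they use a number of classes that grows polynomially with $L/\epsilon$.

- In Section III, we prove a *speed limit for all learning rules*. It applies to every unichain transition kernel whose stationary distribution depends on the policy.
- In Section IV, we bound the time that a tuned pairwise comparison protocol spends out of equilibrium in a potential game. For given $\tau$, $L$ and $\Delta$, the bound does not depend on the numbers of states, policies or classes.
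- In Section V, we obtain the main result. With stationary initial states, $\Delta\le L$, and small $\epsilon$, the minimax time is $\Theta(\tau L\Delta/\epsilon^2)$, and *the evolutionary protocol attains it*. For concave potentials, we find the minimax time up to polylogarithmic factors, using a rule with memory.

### C. Notation

We write $[N]=\{1,\dots,N\}$, $[z]_+=\max(z,0)$, and $\mathrm{sp}(P)=\max_iP_i-\min_iP_i$. Consider vectors with one block for each class $c$, where class $c$ has mass $m^c$. For these we set

$$
\|z\|^2=\sum_c\frac{\|z^c\|_1^2}{m^c},\qquad |P|_*^2=\sum_c m^c\,\mathrm{sp}(P^c)^2 .
$$

Both are root mean squares over the population. For one class, they are the $\ell_1$ norm and the span. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Model

In this section, we recall the game of [1] and define the rules against which evolution is compared.

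### A. Mean Field Model

- *Population:* There are classes $c\in[C]$, with masses $m^c>0$ that sum to one.
- *Time:* Players of class $c$ act at Poisson rate $R^c>0$.
- *States and actions:* Class $c$ has finitely many states and actions, and a transition kernel $\phi^c(\cdot|s,a)$.
- *Policies:* $\mathcal U^c$ is the set of randomized policies, and $\mathcal U^c_D$ is the subset of its $n^c$ deterministic policies. A policy $u$ has a column-stochastic transition matrix $\phi^{c,u}$ and a generator $Q^{c,u}=R^c(\phi^{c,u}-I)$.
- *Distributions:* $\mu^c[s,u]$ is the mass of class $c$ that is in state $s$ and uses $u\in\mathcal U_D^c$. It induces a state-action distribution $\nu$ and a policy distribution $x^c_u=\sum_s\mu^c[s,u]$. The set of policy distributions is $X_{\mathcal U}$.
- *Single-stage reward:* Action $a$ in state $s$ earns $r^c(s,a,\nu)$.

An *environment* consists of all these data except the rewards, together with an initial distribution $\mu(0)$. Its policy marginal is denoted by $x^0$. A *game* in an environment is a choice of $r$.

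### B. Assumptions

As in [1], the following two assumptions hold throughout.

**Assumption 1.** The rewards are continuously differentiable in $\nu$.

**Assumption 2.** Every deterministic policy has exactly one recurrent class.

Each $u\in\mathcal U^c_D$ then has a unique stationary distribution $\eta^{c,u}$, and its payoff is

$$
F^c_u(\mu)=\sum_s\eta^{c,u}(s)\,r^c(s,u(s),\nu).
$$

Let $\bar\mu^c(x)[s,u]=x^c_u\,\eta^{c,u}(s)$. The *steady-state game* is $\mathcal F(x)=F(\bar\mu(x))$. An environment has a *stationary start* if $\mu(0)=\bar\mu(x^0)$.

The *mixing time* of an environment is $\int_0^\infty\kappa(t)\,dt$, where

$$
\kappa(t)=\max_{c}\max_{u\in\mathcal U_D^c}\ \sup\big\{\|e^{tQ^{c,u}}z\|_1:\ \mathbf 1^\top z=0,\ \|z\|_1\le1\big\}.
$$

Equivalently, $\kappa(t)$ is the largest total variation distance at time $t$ between two copies of one of these chains. It is at most one, nonincreasing and submultiplicative. By Assumption 2, it is integrable.

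**Definition 1** (Gap). The gap of $x\in X_{\mathcal U}$ is the mean gain from a best deviation,

$$
\Gamma(x)=\sum_c\sum_ux^c_u\Big(\max_v\mathcal F^c_v(x)-\mathcal F^c_u(x)\Big)=\max_{x'\in X_{\mathcal U}}\mathcal F(x)^\top(x'-x).
$$

We call $x$ an *$\epsilon$-equilibrium* if $\Gamma(x)\le\epsilon$. △

By [1, Lemma 3], $\Gamma(x)=0$ exactly when $\bar\mu(x)$ is a MSNE.

**Definition 2.** A game is an *$(L,\Delta)$-potential game* if:

1. $|F(\mu)-F(\mu')|_*\le L\|\mu-\mu'\|$ for all $\mu,\mu'$;
2. there is a $C^1$ function $U$ on $X_{\mathcal U}$ whose derivative at $x$ in the direction $x'-x$ is $\mathcal F(x)^\top(x'-x)$;
3. $\max U-U(x^0)\le\Delta$. △

**Example 2.** In a *congestion game* [1, Example 2], all classes have the same rate, and each state-action pair uses a set of resources. Its reward is the sum of $\psi_w(\sigma_w)$ over those resources $w$, where $\sigma_w$ is the total flow on $w$. (Giving each pair a private resource with zero reward makes actions distinct subsets, as in [1].) These games have a potential, which is concave if every $\psi_w$ is nonincreasing [1, Lemma 4]. Increasing parts of $\psi_w$ describe economies of scale. We say *$(L,\Delta)$-congestion game* when Definition 2 holds as well. △

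### C. Learning Rules

We restrict learning in only one way: rewards have to be discovered by playing.

**Definition 3** (Learning rule). Fix an environment and a family of games. A learning rule assigns to each game $r$ in the family two measurable signals: the *behavior* $\pi^c(t)\in\mathcal U^c$ of each class, and a *proposal* $x(t)\in X_{\mathcal U}$. Starting from the state marginal of $\mu(0)$, the behavior generates

$$
\dot d^c=R^c\big(\phi^{c,\pi^c(t)}-I\big)d^c,\qquad \nu^c[s,a](t)=d^c[s](t)\,\pi^c(t)(a|s).\tag{1}
$$

The rule must be *nonanticipating* in the following sense. Let $\nu(\cdot)$ be the trajectory generated in game $r$. If $r'$ coincides with $r$ in a neighborhood of $\nu(t')$ for every $t'\le t$, then the signals for $r$ and $r'$ coincide on $[0,t]$.

A *randomized* rule depends, measurably, on an additional random seed. △

A rule may thus know the environment and the family of games. It may observe the current rewards of all states and actions, with all their derivatives. It may remember everything, and it may dictate actions and change them arbitrarily fast. Its proposal need not be related to its behavior.

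**Definition 4.** The *disequilibrium time* $D_\epsilon$ is the Lebesgue measure of $\{t\ge0:\Gamma(x(t))>\epsilon\}$. △

## III. A Speed Limit for All Learning Rules

In this section, all classes share one kernel $\phi$ and one rate $R$.

### A. Lag and Swing

**Definition 5.** A set of states $Z$ has *lag* $k\ge1$ if, for each $1\le j<k$, the row vector $\mathbf 1_Z^\top\phi^{u_j}\cdots\phi^{u_1}$ is the same for all $u_1,\dots,u_j\in\mathcal U$. Its *swing* is

$$
\omega=\max_{u\in\mathcal U_D}\eta^u(Z)-\min_{u\in\mathcal U_D}\eta^u(Z).\qquad\triangle
$$

Every set has lag one. A larger lag means that decisions need several transitions to affect $Z$.

**Lemma 1.** *Let $Z$ have lag $k$. Consider two solutions of (1) for one class, normalized to unit mass, that agree at time $t_0$. Whatever the two behaviors are, their masses on $Z$ at time $t_0+t$ differ by at most $(Rt)^k/k!$.*

*Proof.* Condition on the times of the clock rings in $[t_0,t_0+t]$. With fewer than $k$ rings, the probability of being in $Z$ does not depend on the behavior. The probability of at least $k$ rings is at most $(Rt)^k/k!$. ∎

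**Lemma 2.** *The kernel of Example 1 satisfies Assumption 2 and has mixing time at most $32k/R$. The set $Z=\{k\}$ has lag $k$ and swing $1/2$.*

*Proof.* See Appendix A. ∎

### B. Lower Bounds

**Theorem 1.** *Let $\phi$ satisfy Assumption 2 and have a set of lag $k$ and swing $\omega>0$. For $R,L,\epsilon>0$, put*

$$
h=\frac{k}{3R}\Big(\frac{\epsilon}{L}\Big)^{1/k}.
$$

*(a) Let $0<\Delta\le L$ and $\epsilon\le10^{-4}\omega\sqrt{L\Delta}$. There are an environment and a finite family of $(L,\Delta)$-congestion games such that every randomized learning rule satisfies, in some game of the family,*

$$
\mathbb E[D_\epsilon]\ \ge\ 10^{-8}\,\omega^2\,h\,\frac{L\Delta}{\epsilon^2}.
$$

*(b) Let $\epsilon\le10^{-5}\omega L$. The same statement holds for a family of $(L,L)$-congestion games with nonincreasing resource rewards, with the bound*

$$
\mathbb E[D_\epsilon]\ \ge\ 10^{-3}\,h\,\sqrt{\omega L/\epsilon}.
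$$

*In both cases, the environment has a stationary start. Its classes all have kernel $\phi$ and rate $R$, and their number is polynomial in $k$ and $L/\epsilon$. The games in a family differ only in their resource reward functions.*

*Proof.* See Appendix B. ∎

The proof hides a sequence of patterns across the classes. Each pattern shows up in the rewards only after the population has physically moved along the previous one. By Lemma 1, this takes time $h$ from the moment that the previous pattern is known. Guessing does not help, because a trajectory of bounded speed correlates with few patterns.

## IV. Speed of the Evolutionary Dynamics

We now turn to myopic players. Under a revision protocol, a player switches from $u$ to $v$ at rate $\rho^c_{uv}(F^c(\mu),x^c)$. Write $\mu_u=\mu^c[\cdot,u]$ and drop the class index. The mean dynamic of [1] is

$$
\dot\mu_u=Q^u\mu_u+\sum_{v\ne u}\rho_{vu}\mu_v-\mu_u\sum_{v\neq u}\rho_{uv}.\tag{2}
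$$

As in [1], the revision clocks are taken fast enough to realize these rates. Their speed does not enter (2).

**Remark 1.** Every Lipschitz protocol defines a learning rule. Its proposal is the actual policy distribution. Its behavior is the distribution of actions conditional on the state, with a fixed convention at states of zero mass. Summing (2) over $u$ gives (1), and uniqueness of solutions gives nonanticipation. △

### A. Proportional Protocols

Let $g_u=\max_vF_v-F_u$ be the shortfall of policy $u$ within its class.

**Definition 6.** Let $\alpha>0$ and $0<\theta\le1$. A Lipschitz protocol is *$(\alpha,\theta)$-proportional* if it always satisfies

$$
\sum_{v\ne u}\rho_{uv}\le\alpha g_u,\qquad\sum_{v\neq u}\rho_{uv}(F_v-F_u)\ge\alpha\theta g_u^2.\qquad\triangle
$$

We call $\alpha$ the *gain*. Smith's protocol [20], $\rho_{uv}=(\alpha/n^c)[F_v-F_u]_+$, qualifies with $\theta=1/n^c$. This is weak, since $n^c$ can be exponential in the number of states. The following Lipschitz relative of Zusai's tempered best response [21] avoids the loss.

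**Lemma 3.** *Let $b=\max(1,\log_2n^c)$ and, with $0/0=0$,*

$$
\rho_{uv}=\alpha\,g_u\,\frac{[F_v-F_u]_+^{\,b}}{\sum_{v'}[F_{v'}-F_u]_+^{\,b}}.\tag{3}
$$

*This is a pairwise comparison protocol in the sense of [1, Definition 9], and it is $(\alpha,\tfrac12)$-proportional.*

*Proof.* Put $z_v=[F_v-F_u]_+$. The rate (3) is positive exactly when $z_v>0$. As a function of $z$, it is homogeneous of degree one and locally Lipschitz away from zero, so it is Lipschitz. The rates sum to $\alpha g_u$. For $z\neq0$, Hölder's inequality gives

$$
\frac{\sum_vz_v^{b+1}}{\sum_vz_v^b}\ge (n^c)^{-1/(b+1)}\Big(\sum_vz_v^{b+1}\Big)^{1/(b+1)}\ge\frac{g_u}2.\qquad∎
$$

### B. Upper Bound

Let $\tilde\mu=\mu-\bar\mu(x)$ be the deviation of the states from stationarity.

**Theorem 2.** *Consider an $(L,\Delta)$-potential game with mixing time at most $\tau$. Let each class use an $(\alpha,\theta)$-proportional protocol with $\alpha\le\theta/(4L\tau)$. Then the solution of (2) satisfies*

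$$
\int_0^\infty\max\big\{\Gamma(x),\,L\|\tilde\mu\|\big\}^2dt\ \le\ \frac{9\Delta}{\alpha\theta}+\frac{32\,\tau L^2\|\tilde\mu(0)\|^2}{\theta^2}.
$$

*In particular, from a stationary start, protocol (3) with $\alpha=1/(8L\tau)$ has $D_\epsilon\le144\,\tau L\Delta/\epsilon^2$ for every $\epsilon>0$.*

*Proof.* See Appendix C. ∎

The bound controls both parts of the definition of a MSNE: optimality of the policies and stationarity of the states.

## V. Minimax Time to Equilibrium

For an environment $\mathcal E$, define

$$
T_{\mathcal E}=\inf_{\text{randomized rules}}\ \ \sup_{(L,\Delta)\text{-potential games}}\ \mathbb E[D_\epsilon].
$$

Let $T^\star$ be the supremum of $T_{\mathcal E}$ over environments with a stationary start and mixing time at most $\tau$. The rule may be tailored to the environment and to $L$, $\Delta$ and $\epsilon$.

**Theorem 3** (Main result). *There is an absolute constant $c_0>0$ such that, for $\tau>0$, $0<\Delta\le L$ and $0<\epsilon\le10^{-5}\sqrt{L\Delta}$,*

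$$
c_0\,\frac{\tau L\Delta}{\epsilon^2}\ \le\ T^\star\ \le\ 144\,\frac{\tau L\Delta}{\epsilon^2}.
$$

*Protocol (3) with $\alpha=1/(8L\tau)$ achieves the upper bound. The lower bound already holds for congestion games with two policies and $\lceil\log_2(L/\epsilon)\rceil+1$ states per class, and polynomially many classes in $L/\epsilon$.*

*Proof.* The upper bound follows from Remark 1 and Theorem 2. For the lower bound, take Example 1 with $k=\lceil\log_2(L/\epsilon)\rceil$ and $R=32k/\tau$. By Lemma 2, the mixing time is at most $\tau$ and $\omega=1/2$. Since $(\epsilon/L)^{1/k}\ge1/2$, we have $h\ge\tau/192$. Now apply Theorem 1(a). ∎

> Players who follow (3) remember nothing, ignore their own state when they revise, and need not know $\epsilon$ or $\Delta$. In the worst case, a planner who controls every player is faster by at most a constant factor.

The resource rewards behind Theorem 3 are not monotone. With a concave potential, the minimax time is smaller. Define $T^\star_{\rm cv}$ like $T^\star$, but for $(L,L)$-potential games with concave $U$, and for environments with at most $n\ge2$ deterministic policies per class.

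**Theorem 4.** *Let $\tau>0$, $0<\epsilon\le10^{-6}L$ and $\Lambda=(L\log n)/\epsilon$. For an absolute constant $c_0>0$,*

$$
c_0\,\tau\sqrt{L/\epsilon}\ \le\ T^\star_{\rm cv}\ \le\ O\big(\tau\sqrt\Lambda\,\log^2\Lambda\big).
$$

*The lower bound already holds for congestion games with nonincreasing rewards. The upper bound is achieved by a rule with memory.*

*Proof.* See Appendix D. ∎

Finally, we identify the kernels for which a speed limit exists at all.

**Corollary 1.** *Fix a kernel $\phi$ satisfying Assumption 2, a rate $R$, and $0<\Delta\le L$. Let $T_\phi$ be the supremum of $T_{\mathcal E}$ over environments with a stationary start whose classes all have kernel $\phi$ and rate $R$.*

1. *If all deterministic policies have the same stationary distribution, then $T_\phi=0$ for every $\epsilon>0$.*
2. *Otherwise, there is $c_\phi>0$ such that $T_\phi\ge c_\phi\Delta/(R\epsilon)$ for all small $\epsilon$.*

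*Proof.* In the first case, equation (8) in Appendix C is linear and homogeneous in $\tilde\mu$, so $\tilde\mu\equiv0$ for every gain. Then (7) and (10) show that protocol (3) has $D_\epsilon\le2\Delta/(\alpha\epsilon^2)$. Let $\alpha\to\infty$. In the second case, some single state has positive swing, and Theorem 1(a) applies with $k=1$. ∎

## VI. Medium Access Game: Time to Equilibrium

We illustrate the results with the wireless terminals of [1, Section VI]. A battery cycles through the states full, almost empty and empty. A full terminal chooses low or high power, and drops one level with probability $q_{\rm L}$ or $q_{\rm H}>q_{\rm L}>0$, respectively. An almost empty terminal must use low power. An empty terminal recharges with probability $q_0>0$.

First, the reward for transmitting at power $P_a$ has the form $P_a\psi(\bar P)$. Here $\bar P$ is the mean power of the population, and $\psi$ is smooth and decreasing. Hence $U(x)=\int_0^{\bar P(x)}\psi$ is a concave potential, and Theorem 2 applies.

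Second, let $Z$ consist of the empty state. No choice affects $Z$ within one transition, so $Z$ has lag two. If power $a$ is used when the battery is full, then

$$
\eta^a(Z)=\frac{q_0^{-1}}{q_0^{-1}+q_{\rm L}^{-1}+q_a^{-1}},
$$

so the swing is positive. By Theorem 1(a), every rule needs time at least of order $\omega^2\Delta\sqrt L/(R\epsilon^{3/2})$ in some congestion game among many classes of such terminals. This is a statement about the battery model, not about the particular reward above. It shows that three states are enough for the time to grow with $L$.

## VII. Conclusion

Individual states give learning an intrinsic time scale. First, every unichain kernel whose stationary distribution depends on the policy imposes a worst-case speed limit on all learning rules. Second, over potential games, this limit is $\Theta(\tau L\Delta/\epsilon^2)$ in the range of Theorem 3, and a tuned protocol of the kind studied in [1] attains it. Third, for concave potentials, the order drops to $\tau\sqrt{L/\epsilon}$, up to polylogarithmic factors.

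Several questions remain open. We have not determined the minimax time for a single class or for a finite population. For a fixed kernel of lag $k$, our bounds leave the exponent of $1/\epsilon$ between $2-1/k$ and $2$. We also do not know whether a memoryless protocol can attain the order in Theorem 4.

## Appendix

### A. Proof of Lemma 2

Under *wait*, state $0$ is absorbing and all other states are transient. Under *build*, the chain is irreducible. A cycle then takes $2k$ steps on average, of which $k$ are spent in state $k$. This gives Assumption 2 and $\omega=1/2$. Choices occur only in state $0$, from which state $k$ is $k$ transitions away. This gives the lag.

It remains to bound the contribution of each policy to $\int\kappa$. Under *wait*, the distance between two copies is at most the probability that a chain started in state $1$ is not yet absorbed. This probability integrates to $(2k-1)/R$.

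Under *build*, put $t_0=2k/R$. By Markov's inequality, from any state the chain visits $k$ by time $t_0$ with probability at least $1/2$. It then stays there until $t_0$ with probability at least $e^{-2}$. Since $e^{-2}/2>1/15$, distances contract by a factor $14/15$ over each period $t_0$. The contribution is therefore at most $15t_0=30k/R$. ∎

### B. Proof of Theorem 1

**Step 1: Environment and resources.** Let $M+1$ be a power of two, to be fixed in Step 3, and let $C=(M+1)^2$. All classes have mass $1/C$. They all start on the same deterministic policy, in its stationary distribution. On $\mathbb R^C$, use the inner product $\langle y,z\rangle=\frac1C\sum_cy_cz_c$.

There are vectors $\chi_1,\dots,\chi_M\in\{\pm1\}^C$ such that the entrywise product of any one, two, three or four distinct ones has mean zero. This is the standard four-wise independent family [22]. Explicitly, let $i$ range over the nonzero elements of the field of order $M+1$, let classes be pairs $(c_1,c_2)$ of field elements, and set $\chi_i(c_1,c_2)=(-1)^{\mathrm{Tr}(c_1i+c_2i^3)}$.

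The $\chi_i$ are orthonormal. For $y=\sum_iz_i\chi_i$, the mean of $y^4$ is at most $3\|z\|_2^4$. Hölder's inequality then gives

$$
\langle|y|,\mathbf 1\rangle\ge\|z\|_2/\sqrt3.\tag{4}
$$

Let $p_c\in[0,1]$ be the fraction of class $c$ that is in $Z$, and let $\bar p(x)$ be the value of $p$ at $\bar\mu(x)$. As $x$ varies, $\bar p(x)$ fills a cube $[p^-,p^-+\omega]^C$.

The resources are indexed by the vectors $w=\chi_i$ and $w=(\chi_i-\chi_{i'})/2$ with $i\ne i'$. A player of class $c$ in state $s$ uses $w$ in two cases: if $w_c=1$ and $s\in Z$, or if $w_c=-1$ and $s\notin Z$. The indicator of use is thus $\mathbf 1\{w_c=-1\}+w_c\mathbf 1_Z(s)$. Hence the flow on $w$ is $R\langle w,p\rangle$ plus a constant.

Given $C^2$ functions $\Psi_w$, we can therefore give resource $w$ the reward $\Psi_w'(\langle w,p\rangle)$. The payoffs are then

$$
F_u^c=\beta_c(p)+\eta^u(Z)\,\gamma_c(p),\qquad\gamma(p)=\sum_w\Psi_w'(\langle w,p\rangle)\,w,\tag{5}
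$$

where $\beta_c$ does not depend on $u$. The vector $\gamma$ is the gradient, with respect to $\langle\cdot,\cdot\rangle$, of $V(p)=\sum_w\Psi_w(\langle w,p\rangle)$. Consequently, $U(x)=V(\bar p(x))$ is a potential.

**Step 2: Chain games.** Fix a convex $C^2$ function $B$ with $B=0$ on $(-\infty,4]$, $B'=1$ on $[5,\infty)$, and $B''\le2$. The following parameters are chosen in Steps 4 and 5:

- an integer $K\ge2$, a scale $\delta\ge4\epsilon/L$, and a constant $\xi_0$;
- a $C^2$ function $A$ with $A=0$ on $[-1,1]$ and $|A''|\le4$.

Let $I=(i_1,\dots,i_l)$ be a sequence of $0\le l\le K$ distinct indices in $[M]$. Put $\xi_j(p)=\langle\chi_{i_j},p\rangle/\delta$ for $j\in[l]$, and define

$$
V_I(p)=\frac{L\delta^2}{6\omega}f(\xi),\qquad f(\xi)=\sum_{j=1}^l\big[A(\xi_j)-B(\xi_{j-1}-\xi_j)\big].
$$

Assign the term $A(\xi_j)$ to resource $\chi_{i_j}$. Assign the term $-B(\xi_{j-1}-\xi_j)$ to resource $\chi_{i_1}$ if $j=1$, and to resource $(\chi_{i_{j-1}}-\chi_{i_j})/2$ otherwise. All other resources have zero reward. This defines a congestion game, which we also denote by $I$. The family in the theorem consists of all these games.

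In game $I$, we have $\gamma=\frac{L\delta}{6\omega}\sum_j\partial_jf(\xi)\,\chi_{i_j}$. The Hessian of $f$ has norm at most $4+4\cdot2=12$. Also, $|p_c-p_c'|\le\|\mu^c-\mu'^c\|_1/(2m^c)$, so Bessel's inequality gives $\delta\|\xi-\xi'\|_2\le\frac12\|\mu-\mu'\|$. By (5),

$$
|F(\mu)-F(\mu')|_*=\frac{L\delta}6\|\nabla f(\xi)-\nabla f(\xi')\|_2\le L\|\mu-\mu'\|.
$$

The gap is the maximum of $\langle\gamma,p'-\bar p(x)\rangle$ over $p'$ in the cube. Since $\gamma$ has mean zero, it equals $\frac\omega2\langle|\gamma|,\mathbf 1\rangle-\langle\gamma,\bar p(x)\rangle$. With $\xi=\xi(\bar p(x))$, inequality (4) yields

$$
\Gamma(x)\ge\frac{L\delta}{6\omega}\Big(\frac{\omega}{2\sqrt3}\|\nabla f(\xi)\|_2-\delta\,\xi^\top\nabla f(\xi)\Big).\tag{6}
$$

At $x^0$ all classes are identical, so $\xi=0$ there.

**Step 3: The last pattern stays hidden.** Put $T=(K-1)h$ and $N_0=16\delta^{-2}(1+4RT/\delta)$. Choose the smallest admissible $M\ge K+4K^2N_0$.

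**Proposition 1.** *Fix a deterministic learning rule. Draw $I$ uniformly among the sequences of length $K$, and let $x^I(t)$ be the proposal in game $I$. For every $t\le T$, with probability at least $1/2$,*

$$
\xi_K\big(\bar p(x^I(t))\big)\le1.
$$

*Proof.* For any game $I'$ in the family, let $p^{I'}(t)$ be the trajectory of $p$ that the rule generates through (1). Its entries lie in $[0,1]$ and are $R$-Lipschitz in time. Define

$$
\mathcal B(I')=\big\{i:\ |\langle\chi_i,p^{I'}(t)\rangle|>\delta/2\ \text{ for some }t\le T\big\}.
$$

Take a grid in $[0,T]$ with spacing $\delta/(4R)$. Each $i\in\mathcal B(I')$ satisfies $|\langle\chi_i,p^{I'}\rangle|>\delta/4$ at some grid point. By Bessel's inequality, at most $16/\delta^2$ indices do so at any one point. Hence $|\mathcal B(I')|\le N_0$.

Let $I_l$ be the prefix of $I$ of length $l$. Call $I$ *good* if $i_j\notin\mathcal B(I_l)$ for all $0\le l<j\le K$. Given $I_l$, each later index is uniform over the $M-l$ unused ones. So $I$ fails to be good with probability at most $K^2N_0/(M-K)\le1/4$.

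Let $I$ be good. We claim that, for $1\le l\le K-1$, the rule produces the same signals on $[0,lh]$ in all the games $I_l,\dots,I_K$.

We argue by induction on $l$. The state distributions in games $I_{l-1}$ and $I_l$ agree on $[0,(l-1)h]$. For $l=1$ this is the common initial condition, and for $l>1$ it follows from the induction hypothesis. By Lemma 1 and $k!\ge(k/3)^k$,

$$
\max_c\big|p_c^{I_l}(t)-p_c^{I_{l-1}}(t)\big|\le\frac{(Rh)^k}{k!}\le\frac\epsilon L\le\frac\delta4\qquad\text{for }t\le lh.
$$

For $j\ge l$, we have $i_j\notin\mathcal B(I_{l-1})$, and therefore $|\xi_j(p^{I_l}(t))|\le3/4$ on $[0,lh]$. Thus all terms $A(\xi_j)$ and $B(\xi_{j-1}-\xi_j)$ with $j>l$ vanish identically near this part of the trajectory. There, every resource has the same reward in all the games $I_l,\dots,I_K$. Nonanticipation proves the claim.

Taking $l=K-1$, we obtain $x^I=x^{I_{K-1}}$ on $[0,T]$ whenever $I$ is good. Now fix $t\le T$ and condition only on $I_{K-1}$. By Bessel's inequality, at most $\delta^{-2}$ indices $i$ satisfy $\langle\chi_i,\bar p(x^{I_{K-1}}(t))\rangle>\delta$. The index $i_K$ is one of them with probability at most $\delta^{-2}/(M-K)\le1/4$. A union bound completes the proof. ∎

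In Steps 4 and 5, we take $K=\lfloor K^*\rfloor$ for some $K^*\ge3$. We then verify that, in the games of length $K$,

$$
\xi_K(\bar p(x))\le1\quad\Longrightarrow\quad\Gamma(x)>\epsilon.\tag{$*$}
$$

Given $(*)$, integrate Proposition 1 over $t\le T$ and over the seed of a randomized rule. It follows that some game $I$ has

$$
\mathbb E[D_\epsilon]\ge(K-1)h/2\ge K^*h/6 .
$$

In both steps, $K\le(L/\epsilon)^2$, $1/\delta\le L/\epsilon$ and $RT\le kK$. Hence $C$ is polynomial in $k$ and $L/\epsilon$.

**Step 4: Proof of (a).** Take

$$
K^*=10^{-7}\,\frac{\omega^2L\Delta}{\epsilon^2},\qquad\delta=\frac{42\epsilon}L,\qquad\xi_0=7.
$$

Choose $A$ with $A(0)=0$ and

$$
A'=2\ \text{ on }(-\infty,-2]\cup[2,7],\qquad A'=0\ \text{ on }[-1,1],\qquad A'=-1\ \text{ on }[8,\infty).
$$

On the three remaining unit intervals, let $A'$ be monotone, with $|A''|\le4$.

We have $A\le14$, $B\ge0$ and $B(7)\le3$. So every game in the family satisfies

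$$
\max U-U(x^0)\le\frac{L\delta^2}{6\omega}(14K+3)\le\frac{4704\,\epsilon^2K}{\omega L}\le\Delta.
$$

In a game of length $K$,

$$
\partial_jf=A'(\xi_j)+B'(\xi_{j-1}-\xi_j)-B'(\xi_j-\xi_{j+1}),
$$

where $0\le B'\le1$ and the last term is absent for $j=K$. We need two facts.

First, $\xi_j\,\partial_jf\le8|\partial_jf|$ for every $j$. This is clear if $|\xi_j|\le8$. If $\xi_j>8$, then $\partial_jf\le0$. If $\xi_j<-8$, then $\partial_jf\ge1$. It follows that $\xi^\top\nabla f\le8\sqrt K\|\nabla f\|_2$.

Second, $\xi_K\le1$ implies $\|\nabla f\|_2\ge1$. Suppose instead that $\partial_jf<1$ for all $j\in[K]$. Then no $\xi_j$ with $j\in[K]$ lies in $(-\infty,-2]\cup[2,7]$. In particular, $\xi_K\in(-2,2)$. Let $j\ge1$ be the first index with $\xi_j\in(-2,2)$. Then $A'(\xi_j)\ge0$ and $\xi_{j-1}-\xi_j>5$. If $j<K$, then also $\xi_j-\xi_{j+1}<4$. So $\partial_jf\ge1$, a contradiction.

Finally, $\Delta\le L$ gives $\delta^2K\le1764\cdot10^{-7}\omega^2\le(\omega/64)^2$. If $\xi_K\le1$, then (6) and the two facts give

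$$
\Gamma(x)\ge\frac{L\delta}{6}\Big(\frac1{2\sqrt3}-\frac18\Big)>\frac{L\delta}{42}=\epsilon.
$$

This proves $(*)$ and hence part (a).

**Step 5: Proof of (b).** Take

$$
K^*=\frac1{100}\sqrt{\frac{\omega L}\epsilon},\qquad\delta=\frac{\omega}{28K^{3/2}},\qquad\xi_0=6K+1,\qquad A=0.
$$

Then $\delta\ge\omega/(28K^2)\ge4\epsilon/L$. Every $\Psi_w$ is concave, so all resource rewards are nonincreasing. Moreover, $f\le0$ and $f(0)\ge-6K$. Hence $\max U-U(x^0)\le L\delta^2K/\omega\le L$.

Consider a game of length $K$, and suppose $\xi_K\le1$. Jensen's inequality gives $f(\xi)\le-KB(6)\le-K$. The point $\xi^\circ=(\xi_0,\dots,\xi_0)$ has $f(\xi^\circ)=0$ and $\delta\|\xi^\circ\|_2\le\omega/4$. By (6), the Cauchy–Schwarz inequality and concavity of $f$,

$$
\Gamma(x)\ge\frac{L\delta^2}{6\omega}\nabla f(\xi)^\top(\xi^\circ-\xi)\ge\frac{L\delta^2K}{6\omega}=\frac{\omega L}{4704K^2}>\epsilon.
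$$

This proves $(*)$ and hence part (b). ∎

### C. Proof of Theorem 2

Define the root mean square shortfall $G$ and the switching flows $J^c$ by

$$
G^2=\sum_c\sum_ux_u^c(g_u^c)^2,\qquad J^c=\sum_u\sum_{v\ne u}x^c_u\rho^c_{uv}.
$$

Definition 6 and the Cauchy–Schwarz inequality give $\sum_c(J^c)^2/m^c\le\alpha^2G^2$. Also, $|F(\mu)-\mathcal F(x)|_*\le L\|\tilde\mu\|$, and therefore

$$
\Gamma(x)\le\sum_c\sum_ux^c_ug^c_u+\sum_cm^c\,\mathrm{sp}(F^c-\mathcal F^c)\le G+L\|\tilde\mu\|.\tag{7}
$$

First, we bound the effect of revisions on the states. Within a class, (2) implies

$$
\dot{\tilde\mu}_u=\Big(Q^u-\sum_{v\ne u}\rho_{uv}\,I\Big)\tilde\mu_u+\sum_{v\ne u}\rho_{vu}(\mu_v-x_v\eta^u).\tag{8}
$$

The vectors $\tilde\mu_u$ and $\mu_v-x_v\eta^u$ have zero sum, and $\|\mu_v-x_v\eta^u\|_1\le2x_v$. The scalar term in (8) only adds decay. Variation of constants and summation over $u$ give

$$
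\|\tilde\mu^c(t)\|_1\le\kappa(t)\|\tilde\mu^c(0)\|_1+2\int_0^t\kappa(t-t')J^c(t')\,dt'.
$$

By Minkowski's inequality over classes, $\|\tilde\mu(t)\|\le\kappa(t)\|\tilde\mu(0)\|+2\alpha(\kappa*G)(t)$.

Fix a horizon $T$. Let $Y$ and $W$ be the $L^2[0,T]$ norms of $G$ and $L\|\tilde\mu\|$, and put $W_0=L\sqrt\tau\|\tilde\mu(0)\|$. Since $\int\kappa^2\le\int\kappa\le\tau$, Young's convolution inequality gives

$$
W\le W_0+2\alpha L\tau Y\le W_0+\tfrac\theta2Y.\tag{9}
$$

Second, we differentiate the potential. For any gain $\alpha$,

$$
\begin{aligned}
\dot U&=\sum_c\sum_u\sum_{v\neq u}x^c_u\rho^c_{uv}(\mathcal F^c_v-\mathcal F^c_u)\\
&\ge\alpha\theta G^2-\sum_cJ^c\,\mathrm{sp}(F^c-\mathcal F^c)\ \ge\ \alpha\theta G^2-\alpha GL\|\tilde\mu\|.
\end{aligned}\tag{10}
$$

Integrating and using (9), we get $\Delta/\alpha\ge\frac\theta2Y^2-W_0Y$. Hence $Y\le\sqrt{2\Delta/(\alpha\theta)}+2W_0/\theta$, and

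$$
(Y+W)^2\le\Big(\frac32\sqrt{\frac{2\Delta}{\alpha\theta}}+\frac{4W_0}\theta\Big)^2\le\frac{9\Delta}{\alpha\theta}+\frac{32W_0^2}{\theta^2}.
$$

Letting $T\to\infty$ and using (7) proves the integral bound. The bound on $D_\epsilon$ follows from Lemma 3 and Markov's inequality. ∎

### D. Proof of Theorem 4

The lower bound follows from Theorem 1(b), with the kernel and rate used for Theorem 3.

For the upper bound, we run the accelerated method of similar triangles [23] with an inexact oracle, as in [24]. The population serves as the oracle. We include the short analysis for completeness.

For $x,x'\in X_{\mathcal U}$ and any payoff vector $P$, we have $|P^\top(x-x')|\le\frac12|P|_*\|x-x'\|$ and $\|x-x'\|\le2$. Since $\|\bar\mu(x)-\bar\mu(x')\|=\|x-x'\|$, it follows that

$$
U(x')\ge U(x)+\mathcal F(x)^\top(x'-x)-\tfrac L4\|x'-x\|^2.\tag{11}
$$

The function $H(x)=\sum_c\sum_ux_u^c\log(n^cx_u^c/m^c)$ takes values in $[0,\log n]$. By Pinsker's inequality, it is $1$-strongly convex with respect to $\|\cdot\|$. Put

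$$
\lambda=\frac\epsilon{2\log n},\qquad q=\sqrt{\frac\lambda L}\le\frac12,\qquad\zeta=\frac{q\epsilon^2}{64L},\qquad\Phi=U-\lambda H.
$$

To *query* a point $y\in X_{\mathcal U}$, the players draw policies from $y$, independently of their states. They keep these policies for a time $t_1=2\tau\lceil\log_2(2L/\zeta)\rceil$, and the rule then reads the payoff vector $\hat F$. Because $\kappa(2\tau)\le1/2$ and $\kappa$ is submultiplicative, $|\hat F-\mathcal F(y)|_*\le2L\kappa(t_1)\le\zeta$.

Start from $x_0=x^0$ and $P_0=0$. Let $z_j$ maximize $P_j^\top z-\lambda H(z)$ over $X_{\mathcal U}$. In round $j$, query $y_j=(1-q)x_j+qz_j$, obtain $\hat F_j$, and set

$$
P_{j+1}=(1-q)P_j+q\hat F_j,\qquad x_{j+1}=(1-q)x_j+qz_{j+1}.
$$

Define $\ell_j(z)=U(y_j)+\hat F_j^\top(z-y_j)+\zeta$. By concavity and (11),

$$
U(z)\le\ell_j(z)\le U(z)+\tfrac L4\|z-y_j\|^2+2\zeta .
$$

Let $S_0\equiv\max U$ and $S_{j+1}=(1-q)S_j+q\ell_j$. Then $S_j$ is affine with slope $P_j$, and $S_j\ge U$. Therefore

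$$
E_j:=(S_j-\lambda H)(z_j)-\Phi(x_j)\ \ge\ \max\Phi-\Phi(x_j),\qquad E_0\le2L.
$$

Strong concavity of $S_j-\lambda H$, together with $\Phi\le\ell_j-\lambda H$, gives

$$
(S_j-\lambda H)(z_{j+1})\le E_j+(\ell_j-\lambda H)(x_j)-\tfrac\lambda2\|z_{j+1}-z_j\|^2 .
$$

Multiply by $1-q$, add $q(\ell_j-\lambda H)(z_{j+1})$, and use concavity of $\ell_j-\lambda H$. Since $x_{j+1}-y_j=q(z_{j+1}-z_j)$, we obtain

$$
E_{j+1}\le(1-q)E_j+2\zeta+\Big(\frac{Lq^2}4-\frac{(1-q)\lambda}2\Big)\|z_{j+1}-z_j\|^2\le(1-q)E_j+2\zeta.
$$

After $N=\lceil q^{-1}\log(64L^2/\epsilon^2)\rceil$ rounds, $E_N\le\epsilon^2/(16L)$.

For any $z\in X_{\mathcal U}$ and $t\in(0,1]$, inequality (11) and convexity of $H$ give

$$
E_N\ge\Phi\big(x_N+t(z-x_N)\big)-\Phi(x_N)\ge t\,\mathcal F(x_N)^\top(z-x_N)-Lt^2-t\lambda\log n.
$$

Taking $t=\epsilon/(4L)$ yields $\Gamma(x_N)\le\epsilon$. The rule plays and proposes $x_N$ from then on. Hence $D_\epsilon\le Nt_1=O(\tau\sqrt\Lambda\log^2\Lambda)$. ∎
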